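\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Rset}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\epsilon}
\newcommand{\prm}{R_\ell^c}
\newcommand{\dl}{\bar R_\ell}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\val}{val}

\title{A Sharp Existence and Minimax Theorem for\\
Adversarial Surrogate Risks in Multiclass Classification}
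\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{FNW} proved existence and minimax theorems for adversarial surrogate risks with two classes in $\Rset^d$, with no convexity assumption on the loss. For any number of classes, we determine exactly which losses obey such a theorem for all data distributions. The criterion is geometric, and it is met by all binary losses, by convex losses, and by some non-convex multiclass losses. When it holds, strong duality and the existence of a Borel minimizer follow on every Polish space and for every Borel perturbation relation. When it fails, some finite data set has a duality gap under $\ell_\infty$ perturbations. We also show that with three classes in $\Rset^4$, the adversarial classification risk may have no minimizer.
\end{abstract}

\section{Introduction}

A small perturbation of an input can change the prediction of an accurate classifier \citep{Szegedy}. Adversarial training responds by minimizing the worst value of a surrogate loss over the allowed perturbations \citep{Madry}. Two basic questions about this objective are whether it has a minimizer, and whether its optimal value can be certified by attacks chosen without knowledge of the classifier. The second question asks for a minimax theorem.

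For two classes and norm balls in $\Rset^d$, \citet{FNW} answered both questions affirmatively. Their loss need not be convex, so their theorem is not an instance of convex duality alone. For three or more classes, the known minimax theorems assume a linear or convex loss \citep{GJK1,GJK2,GG}. Some assumption is needed, since the zero-one loss of deterministic classifiers already has a duality gap on three data points. These results leave open where the boundary lies, and why convexity is irrelevant for two classes.

This paper locates the boundary. Our main result (Theorem~\ref{th:main}) says that the minimax theorem holds for all distributions if and only if the loss is \emph{bipartite}. Informally, the loss may fail to be convex only in the way that the binary zero-one loss does, and the places where it does so must fit together without an odd cycle. Every binary loss has this property, so the minimax theorem of \citet{FNW} is a special case. The criterion also decides cases outside both the binary and the convex theory. For example, with three or more classes, classification with a reject option satisfies the minimax theorem exactly when rejection costs at most $1/2$.

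The positive half of the theorem needs no compactness of the feature space or of the perturbation sets. It therefore applies to open balls and to infinite-dimensional data. We also treat adversaries who pay an arbitrary Borel cost for each perturbation. In that model, convexity turns out to be necessary as well as sufficient (Theorem~\ref{th:costs}).

\section{Related Works}

\citet{Bhagoji} and \citet{PydiJog} related the binary adversarial classification risk to optimal transport, and the latter proved minimax theorems for it. Existence of minimizers was studied by \citet{AFM} and \citet{BGM}. The closest work to ours is \citet{FNW}, from which we take the dual problem, the convex relaxation $\Theta$, and the form of the complementary slackness conditions.

In the multiclass setting, \citet{FMS} and \citet{Dai} expressed the optimal zero-one risk of randomized classifiers on finite data as a fractional packing problem. For the same linear loss and general distributions, \citet{GJK1,GJK2} proved duality and the existence of Borel saddle points, assuming a lower semi-continuous cost and precompactness of bounded sets. \citet{GG} obtained duality for convex losses under similar assumptions. Their construction of an optimal classifier assumes that optimal potentials exist and that the resulting function is Borel. Theorem~\ref{th:costs} produces a Borel minimizer without these hypotheses.

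The gap between deterministic and randomized classifiers under the zero-one loss was described through conflict hypergraphs by \citet{Gnecco} for finite support, and by \citet{Zhang} for countable support. These papers fix the loss and ask which distributions have a gap. We ask which losses have no gap for any distribution. \citet{Zhang} also prove that an optimal deterministic classifier exists when the support is countable. Theorem~\ref{th:nonexistence} shows that this fails for general distributions.

Several of our techniques come from other fields. Proving transport duality by capacitability is due to \citet{Kellerer}, and \citet{BS} construct dual optimizers from convex combinations. Extracting a random map from the exactness of a relaxation, and then composing such maps, is modeled on the theory of fractional polymorphisms \citep{KTZ}. The sparse random lift in Appendix~\ref{app:lift} is a weighted version of an argument of \citet{FV}. Finally, the thresholds $u$ and $1-u$ in Section~\ref{sec:reduction} are the classical rounding for bipartite vertex cover.

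\section{Background and Notation}

\subsection{Surrogate Losses}\label{sec:losses}

The classes are $[K]=\{1,\dots,K\}$ with $K\ge2$, and $\Delta$ is the probability simplex in $\Rset^K$. Inequalities, minima and limits of vectors are taken coordinatewise, and $0\cdot\infty=0$. A vector is \emph{finite} if all its coordinates are. A subset of $[0,\infty]^n$ is \emph{upward closed} if it contains every $w\ge v$ whenever it contains $v$.

A loss is a map $\ell=(\ell_1,\dots,\ell_K)\colon\cA\to[0,\infty]^K$, where $\ell_y(a)$ is the penalty for the prediction $a$ when the label is $y$. Define
\begin{align*}
\cL&=\{v\in[0,\infty]^K: v\ge\ell(a)\text{ for some }a\in\cA\},\qquad
C_\ell^*(\eta)=\inf_{a\in\cA}\ip{\eta}{\ell(a)},\\
\cC&=\{v\in[0,\infty]^K:\ip{\eta}{v}\ge C_\ell^*(\eta)\text{ for all }\eta\in\Delta\}.
\end{align*}
The following assumption is in force throughout.

\begin{assumption}\label{as:loss}
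The space $\cA$ is non-empty, compact and metrizable, each $\ell_y$ is lower semi-continuous, and the finite vectors of $\cL$ are dense in $\cL$.
\end{assumption}

The losses of \citet{FNW} correspond to $K=2$, $\cA=[-\infty,\infty]$ and $\ell(a)=(\phi(a),\phi(-a))$. The cross-entropy on $\cA=\Delta$ is another example. Any non-negative real-valued loss on a non-compact set of scores is covered by taking $\cA$ to be the closure of its range in $[0,\infty]^K$, which is the analog of allowing the scores $\pm\infty$.

The set $\cL$ is compact and upward closed. The next lemma, proved in Appendix~\ref{app:mixtures}, identifies $\cC$ as its convex hull.

\begin{lemma}\label{lem:mixtures}
Let $L\subset[0,\infty]^n$ be compact and upward closed, and suppose that it contains a finite vector. For $v\in[0,\infty]^n$ the following are equivalent:
\begin{enumerate}[1)]
\item $\ip{\eta}{v}\ge\min_{w\in L}\ip{\eta}{w}$ for all $\eta\in[0,\infty)^n$;
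\item $v$ dominates a convex combination of $n+1$ points of $L$.
\end{enumerate}
The set of such $v$ is compact, convex and upward closed.
\end{lemma}

In particular, $\cL$ is convex if and only if $\cL=\cC$, and finite vectors are dense in $\cC$. The function $C_\ell^*$ is finite and continuous. Indeed, it is upper semi-continuous as the infimum of $\ip{\cdot}{v}$ over finite $v\in\cL$, and lower semi-continuous as the minimum of a jointly lower semi-continuous function over $\cA$.

\subsection{Adversarial Risks}

An \emph{instance} consists of a Polish space $X$, finite Borel measures $\PP_1,\dots,\PP_K$ on $X$, and a Borel cost $c\colon X\times X\to[0,\infty]$ with $c(x,x)=0$. For $g\colon X\to[0,\infty]$ let
\[
S_c(g)(x)=\sup\{g(z)-c(x,z): c(x,z)<\infty\}.
\]
The adversarial risk of a Borel function $f\colon X\to\cA$ is
\[
\prm(f)=\sum_y\int S_c(\ell_y\circ f)\,d\PP_y .
\]
The instance is \emph{constrained} if $c$ takes only the values $0$ and $\infty$. Then $S_c(g)(x)$ is the supremum of $g$ over the perturbation set $\{z:c(x,z)=0\}$. The usual model of perturbations in an $\e$-ball is of this type.

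\subsection{Measurability}\label{sec:meas}

A subset of a Polish space is \emph{analytic} if it is a projection of a Borel set. Analytic sets are closed under countable unions and intersections. We use the following results, which are Theorems 21.10, 14.7, 18.1, 18.18 and 30.13 of \citet{Kechris}. All spaces are Polish.
\begin{enumerate}[label=(M\arabic*)]
\item Analytic sets are universally measurable.
\item\label{M:sep} If $A,A'$ are disjoint analytic sets, some Borel set contains $A$ and misses $A'$.
\item\label{M:jvn} A Borel subset of a product has a universally measurable selection, defined on its projection.
\item\label{M:sel} If the sections of that set are compact, the selection can be taken Borel.
\item\label{M:cap} Let $m$ be a finite, non-negative, monotone function on all subsets of a space. Suppose that $m(\Gamma_n)\uparrow m(\Gamma)$ whenever $\Gamma_n\uparrow\Gamma$, and that $m(\Gamma)=\inf\{m(O):O\supset\Gamma\text{ open}\}$ for compact $\Gamma$. Then $m(\Gamma)=\sup\{m(\Gamma'):\Gamma'\subset\Gamma\text{ compact}\}$ for analytic $\Gamma$.
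\end{enumerate}
For Borel $g$, the sets $\{S_c(g)>q\}$ are analytic. Integrals of $S_c(g)$ are therefore defined with respect to completed measures. Applying \ref{M:sel} to closed subsets of $\cL\times\cA$ and $\Delta\times\cA$ gives Borel maps $\sigma\colon\cL\to\cA$ and $\alpha\colon\Delta\to\cA$ with
\begin{equation}\label{eq:selectors}
\ell(\sigma(v))\le v,\qquad \ip{\eta}{\ell(\alpha(\eta))}=C_\ell^*(\eta).
\end{equation}

\subsection{Attacks}

An \emph{attack} is a tuple $\gamma=(\gamma_1,\dots,\gamma_K)$ of Borel measures on $X\times X$ such that $\gamma_y$ has first marginal $\PP_y$ and $\cost(\gamma)=\sum_y\int c\,d\gamma_y$ is finite. Let $\PP_y^\gamma$ be the second marginal of $\gamma_y$, and put $\PP^\gamma=\sum_y\PP_y^\gamma$ and $\eta^\gamma_y=d\PP^\gamma_y/d\PP^\gamma$. By \eqref{eq:selectors}, the optimal standard risk on the attacked data is
\begin{equation}\label{eq:bayes}
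\dl(\gamma):=\int C_\ell^*(\eta^\gamma)\,d\PP^\gamma=\min_{f\text{ Borel}}\sum_y\int\ell_y\circ f\,d\PP_y^\gamma .
\end{equation}
The \emph{dual value} is the finite number
\[
D_\ell=\sup_\gamma\ \big[\dl(\gamma)-\cost(\gamma)\big].
\]
For closed $\e$-balls in $\Rset^d$, every attack has cost zero and $\PP_y^\gamma$ ranges over the $\infty$-Wasserstein ball of radius $\e$ around $\PP_y$.

\section{Main Results and Outline of the Paper}

\subsection{Summary of Main Results}

For a Borel function $h\colon X\to\cC$, set $\Theta(h)=\sum_y\int S_c(h_y)\,d\PP_y$. Since $h_y(z)\le S_c(h_y)(x)+c(x,z)$, every attack satisfies
\begin{equation}\label{eq:weak}
\Theta(h)+\cost(\gamma)\ \ge\ \sum_y\int h_y\,d\PP_y^\gamma=\int\ip{\eta^\gamma}{h}\,d\PP^\gamma\ \ge\ \dl(\gamma).
\end{equation}
Thus $\Theta(h)\ge D_\ell$, and taking $h=\ell\circ f$ gives the weak duality relation $\prm(f)\ge D_\ell$. The result that we improve reads as follows in this notation.

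\begin{theorem}[\citealp{FNW}]\label{th:FNW}
Let $K=2$ and $\ell(a)=(\phi(a),\phi(-a))$, where $\phi\ge0$ is non-increasing, lower semi-continuous and tends to $0$ at $+\infty$. For closed norm balls in $\Rset^d$, one has $\inf_f\prm(f)=D_\ell$, and both optima are attained.
\end{theorem}

To state our criterion, call a tuple of closed unbounded sets $G_1,\dots,G_K\subset[0,\infty)$, each containing $0$, a \emph{grid}. A \emph{gap of class $y$} is a connected component of $[0,\infty)\setminus G_y$. Gaps are bounded open intervals, and gaps of different classes are regarded as distinct. A \emph{cell} is a product $B=B_1\times\dots\times B_K$ in which each $B_y$ is either a gap of class $y$ or a single point of $G_y$. The cells partition $[0,\infty)^K$. Let $I_B$ be the set of $y$ for which $B_y$ is a gap. If $B_y=(a,b)$, write $p_y(v)=(v_y-a)/(b-a)$.

\begin{definition}\label{def:bipartite}
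The loss $\ell$ is \emph{bipartite} if there are a grid and a coloring of its gaps in red and blue such that:
\begin{enumerate}[1)]
\item $\cC\cap(G_1\times\dots\times G_K)\subset\cL$;
\item for each cell $B$ that meets $\cC$,
\[
\cC\cap B=\{v\in B: p_i(v)+p_j(v)\ge1\text{ for all }\{i,j\}\in E_B\},
\]
where $E_B$ is a possibly empty set of pairs $\{i,j\}\subset I_B$ for which $B_i$ and $B_j$ have different colors.
\end{enumerate}
\end{definition}

If $\cL$ is convex, the grid $G_y=[0,\infty)$ shows that $\ell$ is bipartite. For the binary zero-one loss, $\cC=\{v_1+v_2\ge1\}$, and one takes a single gap $(0,1)$ in each class. Our proof passes through a second property, which is often easier to verify.

\begin{definition}\label{def:rounding}
A \emph{rounding} of $\ell$ is a tuple $T=(T_1,\dots,T_K)$ of random non-decreasing right-continuous functions $[0,\infty)\to[0,\infty)$, defined on one probability space, such that $\EE T_y(t)\le t$ for all $y,t$, and every realization satisfies
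\[
T(v):=(T_1(v_1),\dots,T_K(v_K))\in\cL\quad\text{for all finite }v\in\cC .
\]
\end{definition}

By right-continuity, $T_y(t)$ is jointly measurable in $t$ and the sample point.

\begin{theorem}[Strong Duality and Existence]\label{th:main}
The following are equivalent.
\begin{enumerate}[(a)]
\item For every constrained instance, there is a Borel $f^*\colon X\to\cA$ with
\[
\prm(f^*)=\inf_{f\text{ Borel}}\prm(f)=D_\ell .
\]
\item The equality $\inf_f\prm(f)=D_\ell$ holds for every $d$ and all finitely supported measures on $\Rset^d$, with perturbations in closed unit balls of $\|\cdot\|_\infty$.
\item The loss has a rounding.
\item The loss is bipartite.
\end{enumerate}
\end{theorem}

The next result applies this criterion to several families of losses.

\begin{proposition}\label{prop:examples}\leavevmode
\begin{enumerate}[1)]
\item If $K=2$, every loss is bipartite.
\item Let $\cA=[K]$ be the vertex set of a tree with edges of length one, and let $\ell_y(a)$ be the distance from $y$ to $a$. Then $\ell$ is bipartite. In contrast, the loss $|y-a|$ with labels and predictions in $\{0,1,3\}$ is not.
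\item Let $K\ge3$ and $\cA=[K]\cup\{\bot\}$, with $\ell_y(a)=\one_{a\ne y}$ for $a\in[K]$ and $\ell_y(\bot)=\kappa>0$. Then $\ell$ is bipartite if and only if $\kappa\le1/2$.
\item Let $K\ge3$, $\cA=\Delta$ and $\ell_y(a)=\beta(a_y)$, where $\beta\colon[0,1]\to[0,\infty]$ is continuous and strictly decreasing. Then $\ell$ is bipartite if and only if $\cL$ is convex.
\end{enumerate}
\end{proposition}

Part 2) includes ordinal regression with the absolute loss on $\{1,\dots,K\}$. Part 4) concerns losses computed from the predicted probability of the true class. For them, a third class turns convexity of $\cL$ from an unnecessary hypothesis into a necessary one.

If the adversary may face an arbitrary cost, the non-convex examples disappear, even for $K=2$.

\begin{theorem}[General Costs]\label{th:costs}
If $\cL$ is convex, then every instance has a Borel $f^*$ with $\prm(f^*)=D_\ell$. If $\cL$ is not convex, then $\inf_f\prm(f)>D_\ell$ for an instance on $K+1$ points.
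\end{theorem}

The set $\cL$ is convex whenever the $\ell_y$ are convex functions on a convex set $\cA$. In particular, the adversarial cross-entropy risk always has a Borel minimizer.

Compactness is needed only to attain the dual value.

\begin{theorem}[Complementary Slackness]\label{th:slackness}
Suppose that $\inf_f\prm(f)=D_\ell$. Then $f$ minimizes $\prm$ and $\gamma$ attains $D_\ell$ if and only if
\begin{enumerate}[1)]
\item $S_c(\ell_y\circ f)(x)=\ell_y(f(z))-c(x,z)$ for $\gamma_y$-a.e.\ $(x,z)$ and every $y$, and
\item $\ip{\eta^\gamma}{\ell\circ f}=C_\ell^*(\eta^\gamma)$ $\PP^\gamma$-a.e.
\end{enumerate}
Moreover, $D_\ell$ is attained if $c$ is lower semi-continuous and $\{(x,z):x\in E,\ c(x,z)\le r\}$ is compact for all compact $E$ and all $r<\infty$.
\end{theorem}

Theorems~\ref{th:main} and~\ref{th:slackness}, with part 1) of Proposition~\ref{prop:examples}, contain Theorem~\ref{th:FNW}. \citet{FNW} show in addition that for their losses, a single attack and a single conditional probability function yield optimizers for every $\phi$. We do not claim a multiclass version of that statement.

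Finally, for a loss that is not bipartite, existence can fail along with duality.

\begin{theorem}\label{th:nonexistence}
Let $K=3$, $\cA=[3]$ and $\ell_y(a)=\one_{a\ne y}$. There are compactly supported measures on $\Rset^4$ and an $\e>0$ such that, for perturbations in closed Euclidean $\e$-balls, $\prm$ has no Borel minimizer.
\end{theorem}

\subsection{Outline of Main Argument}

We first show that $\min\Theta=D_\ell$ for every loss and every instance. The question is then whether a function with values in $\cC$ can be replaced by one with values in $\cL$ at no cost. In a constrained instance a rounding does this, because it acts monotonically on each coordinate and so preserves upper bounds over perturbation sets.

For the converse, a separation argument turns duality on finite data sets into a rounding, about which little is known at first. Composing independent copies of it produces supermartingales, whose limits lie in a grid. Inside a cell of this grid, a facet of $\cC$ imposes a linear identity on monotone $\{0,1\}$-valued processes. Such an identity can involve only two coordinates, and it forces them to move in opposite directions. This yields the inequalities and the coloring in Definition~\ref{def:bipartite}.

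\subsection{Paper Outline}

Section~\ref{sec:duality} proves duality for $\Theta$. Section~\ref{sec:reduction} proves Theorem~\ref{th:costs} and the implications (d)$\Rightarrow$(c)$\Rightarrow$(a) of Theorem~\ref{th:main}. The implication (a)$\Rightarrow$(b) is immediate, and Section~\ref{sec:necessity} proves (b)$\Rightarrow$(c)$\Rightarrow$(d). Appendices~\ref{app:mixtures}--\ref{app:lift} contain deferred proofs. Appendices~\ref{app:examples} and~\ref{app:nonexistence} prove Proposition~\ref{prop:examples} and Theorem~\ref{th:nonexistence}.

\section{A Duality Result for $\Theta$ on Polish Spaces}\label{sec:duality}

\subsection{Strong Duality}

Fix an instance. For a Borel $g\colon X\to[0,\infty]^K$ and $\bx\in X^K$, write
\[
J(g)=\sum_y\int g_y\,d\PP_y,\qquad g[\bx]=(g_1(x_1),\dots,g_K(x_K)).
\]
Let $Y=X^K\times[0,\infty]^K$. We say that $g$ \emph{covers} $\Gamma\subset Y$ if $g[\bx]+t\in\cC$ for all $(\bx,t)\in\Gamma$, and we let $m(\Gamma)$ be the infimum of $J(g)$ over all Borel covers. The set of interest is the analytic set
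\[
\Gamma_c=\{(\bx,t):\text{there is }z\in X\text{ with }t_y=c(x_y,z)\text{ for all }y\}.
\]
We will find a cover of $\Gamma_c$ with $J(g)\le D_\ell$ and convert it into a minimizer of $\Theta$. The first lemma lets us take limits of covers.

\begin{lemma}\label{lem:komlos}
Let $g^n\colon X\to[0,\infty]^K$ be Borel with $\sup_nJ(g^n)<\infty$. There is a Borel $g$ with $J(g)\le\limsup_nJ(g^n)$ and the following property. If $E\subset[0,\infty]^K$ is compact, convex and upward closed, $(\bx,t)\in Y$, and $g^n[\bx]+t\in E$ for all large $n$, then $g[\bx]+t\in E$.
\end{lemma}

\begin{proof}
By the theorem of \citet{Komlos}, a bounded sequence in $L^1$ of a finite measure has a subsequence whose Ces\`aro means converge a.e.\ to an integrable function. Apply this on the disjoint union of the spaces $(X,\PP_y)$, and relabel the subsequence. Then the $y$th coordinate of $\bar g^n=\frac1n\sum_{k=n+1}^{2n}g^k$ also converges $\PP_y$-a.e. Define $g=\limsup_n\bar g^n$ everywhere. Fatou's lemma gives the bound on $J(g)$. For $E,\bx,t$ as in the statement, $\bar g^n[\bx]+t\in E$ for large $n$, and $g[\bx]+t$ dominates a cluster point of this sequence.
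\end{proof}

\begin{lemma}\label{lem:capacity}
If $\ell$ is bounded, then $m(\Gamma_c)=\sup\{m(\Gamma):\Gamma\subset\Gamma_c\text{ compact}\}$.
\end{lemma}

\begin{proof}
We check the hypotheses of \ref{M:cap}. Suppose $\ell\le M$. The function $m$ is monotone, and it is finite because the constant $M$ covers $Y$. If $\Gamma_n\uparrow\Gamma$, apply Lemma~\ref{lem:komlos} to covers $g^n$ of $\Gamma_n$ with $J(g^n)\le m(\Gamma_n)+1/n$. The result covers $\Gamma$, so $m(\Gamma_n)\uparrow m(\Gamma)$.

By Lemma~\ref{lem:mixtures}, $v\in\cC$ implies $v\wedge M\in\cC$. Hence if $g$ covers $\Gamma$, so does $g\wedge M$, and we may assume $g\le M$. Given $\delta>0$, outer regularity of the $\PP_y$ provides lower semi-continuous functions $g'_y>g_y$ with $J(g')\le J(g)+\delta$. For $(\bx,t)\in\Gamma$, let $w=(g[\bx]+t)\wedge M\in\cC$. The set
\[
\{(\bx',t'): g'_y(x_y')+t_y'>w_y\text{ for all }y\}
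\]
is open, contains $(\bx,t)$, and is covered by $g'$. So $g'$ covers an open neighborhood of $\Gamma$, which proves the last hypothesis.
\end{proof}

On a compact set, a minimax argument produces an attack.

\begin{lemma}\label{lem:compact}
If $\ell$ is bounded and $\Gamma\subset\Gamma_c$ is compact, then $m(\Gamma)\le D_\ell$.
\end{lemma}

\begin{proof}
Assume $\Gamma\neq\emptyset$, and let $\mu=\sum_y\PP_y(X)$. Let $\mathcal M$ be the weakly compact convex set of positive measures on $\Gamma\times\Delta$ with mass at most $\mu$. Put $F_n(\bx,t,\eta)=C_\ell^*(\eta)-\ip{\eta}{t\wedge n}$, which is continuous. For bounded continuous $g\ge0$ and $\lambda\in\mathcal M$, define
\[
\Phi_n(g,\lambda)=J(g)+\int\big(F_n-\ip{\eta}{g[\bx]}\big)\,d\lambda .
\]
This function is affine and continuous in each variable, so $\inf_g\max_\lambda\Phi_n=\max_\lambda\inf_g\Phi_n$ by the minimax theorem of \citet{Sion}.

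For fixed $g$, let $s$ be the positive part of $\max(F_n-\ip{\eta}{g[\bx]})$. Adding $s$ to each coordinate of $g$ gives a cover of $\Gamma$, so $\max_\lambda\Phi_n=J(g)+\mu s\ge m(\Gamma)$. For fixed $\lambda$, let $\lambda_y$ be the image of the measure $\eta_y\lambda$ under the coordinate $x_y$. Then $\inf_g\Phi_n$ equals $\int F_n\,d\lambda$ if $\lambda_y\le\PP_y$ for all $y$, and $-\infty$ otherwise. Therefore the sets
\[
\Big\{\lambda\in\mathcal M:\lambda_y\le\PP_y\text{ for all }y,\ \int F_n\,d\lambda\ge m(\Gamma)\Big\}
\]
are non-empty. They are compact and decrease with $n$, so they have a common element $\lambda$. By monotone convergence,
\begin{equation}\label{eq:lambda}
\int C_\ell^*(\eta)\,d\lambda-\int\ip{\eta}{t}\,d\lambda\ge m(\Gamma).
\end{equation}

By \ref{M:jvn}, there is a universally measurable $\zeta\colon\Gamma\to X$ with $t_y=c(x_y,\zeta(\bx,t))$ for all $y$. Let $\gamma_y$ be the image of $\eta_y\lambda$ under $(x_y,\zeta)$, plus the image of $\PP_y-\lambda_y$ under $x\mapsto(x,x)$. Its first marginal is $\PP_y$, and $\cost(\gamma)=\int\ip{\eta}{t}\,d\lambda$ is finite by \eqref{eq:lambda}. For every Borel $f$,
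\[
\sum_y\int\ell_y\circ f\,d\PP_y^\gamma\ge\int\ip{\eta}{\ell(f(\zeta))}\,d\lambda\ge\int C_\ell^*(\eta)\,d\lambda .
\]
Now \eqref{eq:bayes} and \eqref{eq:lambda} give $\dl(\gamma)-\cost(\gamma)\ge m(\Gamma)$.
\end{proof}

The natural minimizer of $\Theta$ built from a cover need not be Borel. The next lemma repairs it one coordinate at a time.

\begin{lemma}\label{lem:insertion}
Let $H\colon X\to\cC$ be such that all the sets $\{H_y<q\}$ are analytic. Then there is a Borel $h\colon X\to\cC$ with $h\le H$ everywhere.
\end{lemma}

\begin{proof}
For rational $q>0$, let $A_q=\{z:(q,H_2(z),\dots,H_K(z))\notin\cC\}$. The set $\cC$ is closed and upward closed. Hence $z\in A_q$ if and only if there are $r_2,\dots,r_K$, each rational or infinite, such that $(q,r_2,\dots,r_K)\notin\cC$ and $H_y(z)<r_y$ whenever $r_y<\infty$. So $A_q$ is analytic. It is disjoint from $\{H_1<q\}$, and \ref{M:sep} gives a Borel set $A'_q\supset A_q$ on which $H_1\ge q$.

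The function $h_1=\sup_q q\one_{A_q'}$ is Borel and $h_1\le H_1$. If $q>h_1(z)$, then $z\notin A_q$. Letting $q\downarrow h_1(z)$ shows that $(h_1,H_2,\dots,H_K)(z)\in\cC$, and this is trivially true if $h_1(z)=\infty$. The new function satisfies the hypothesis of the lemma, so we can repeat the argument in coordinates $2,\dots,K$.
\end{proof}

\begin{lemma}\label{lem:theta}
For every loss and every instance, there are Borel functions $g\colon X\to[0,\infty]^K$ and $h\colon X\to\cC$ with $S_c(h_y)\le g_y$ for all $y$ and $J(g)\le D_\ell$. In particular, $\min\Theta=D_\ell$.
\end{lemma}

\begin{proof}
Let $\cC_n$ be the set $\cC$ associated with the bounded loss $\ell\wedge n$. The minima of an increasing sequence of lower semi-continuous functions on a compact space increase to the minimum of the limit. Thus $C^*_{\ell\wedge n}\uparrow C^*_\ell$ and $\cC_n\downarrow\cC$. Lemmas~\ref{lem:capacity} and~\ref{lem:compact} give Borel functions $g^n$ with $g^n[\bx]+t\in\cC_n$ on $\Gamma_c$ and
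\[
J(g^n)\le D_{\ell\wedge n}+1/n\le D_\ell+1/n .
\]
The function $g$ from Lemma~\ref{lem:komlos} has $J(g)\le D_\ell$, and on $\Gamma_c$ it satisfies $g[\bx]+t\in\cC_n$ for every $n$. So it covers $\Gamma_c$ for the loss $\ell$.

Let $H_y(z)=\inf_x[g_y(x)+c(x,z)]$. The sets $\{H_y<q\}$ are analytic. Choosing a minimizing sequence for each $y$ exhibits $H(z)$ as a limit of vectors $g[\bx]+t$ with $(\bx,t)\in\Gamma_c$, so $H(z)\in\cC$. Lemma~\ref{lem:insertion} gives a Borel $h\colon X\to\cC$ with $h_y(z)\le g_y(x)+c(x,z)$ for all $x,z$. Hence $S_c(h_y)\le g_y$ and $\Theta(h)\le D_\ell$. The reverse inequality is \eqref{eq:weak}.
\end{proof}

\subsection{Complementary Slackness}

\begin{proof}[Proof of Theorem~\ref{th:slackness}]
When there is no duality gap, $f$ and $\gamma$ are both optimal exactly when both inequalities in \eqref{eq:weak} are equalities for $h=\ell\circ f$. Each of them is the integral of a pointwise inequality, and $\dl(\gamma)$ is finite. So equality is equivalent to conditions 1) and 2). Attainment of $D_\ell$ is proved in Appendix~\ref{app:attainment}.
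\end{proof}

\section{Reducing $\Theta$ to $\prm$ by Rounding}\label{sec:reduction}

For general costs, Lemma~\ref{lem:theta} already settles the problem.

\begin{proof}[Proof of Theorem~\ref{th:costs}]
If $\cL=\cC$, take $h$ from Lemma~\ref{lem:theta} and $\sigma$ from \eqref{eq:selectors}. Then $D_\ell\le\prm(\sigma\circ h)\le\Theta(h)=D_\ell$.

Otherwise there is a finite $v\in\cC\setminus\cL$, since $\cL$ is closed and finite vectors are dense in $\cC$. Let $a_y$ minimize $\ell_y$, and put $m_y=\ell_y(a_y)\le v_y$. Take $X=\{x_1,\dots,x_K,z\}$, $\PP_y=\delta_{x_y}$ and $c(x_y,z)=v_y-m_y$, with all other costs between distinct points infinite. The function with $h(x_y)=\ell(a_y)$ and $h(z)=v$ shows that $D_\ell\le\Theta(h)=\sum_ym_y$. On the other hand, every $f$ satisfies
\[
\prm(f)\ge\sum_ym_y+\min_{a\in\cA}\sum_y(\ell_y(a)-v_y)_+ .
\]
The minimum is attained, and it is positive because $v\notin\cL$.
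\end{proof}

For constrained instances, a rounding can take the place of convexity.

\begin{lemma}\label{lem:ca}
In Theorem~\ref{th:main}, (c) implies (a).
\end{lemma}

\begin{proof}
Let $T$ be a rounding, and set $T_y(\infty)=\infty$. Each $T_y$ is then upper semi-continuous on $[0,\infty]$. Any $v\in\cC$ is a limit of finite vectors $v^n\in\cC$, and $T(v)\ge\limsup_nT(v^n)$. Hence $T(\cC)\subset\cL$.

Take $g,h$ from Lemma~\ref{lem:theta}. By Tonelli's theorem, $\EE J(T\circ g)\le J(g)\le D_\ell$. Fix a realization with $J(T\circ g)\le D_\ell$, and let $f^*=\sigma\circ T\circ h$, which is Borel. If $c(x,z)=0$, then
\[
\ell_y(f^*(z))\le T_y(h_y(z))\le T_y(g_y(x)).
\]
So $\prm(f^*)\le J(T\circ g)\le D_\ell$, and weak duality completes the proof.
\end{proof}

A colored grid defines \emph{threshold maps} $T^u$ for $u\in(0,1)$. Set $T^u_y(t)=t$ for $t\in G_y$. If $t=a+p(b-a)$ lies in a gap $(a,b)$ of class $y$, set
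\begin{equation}\label{eq:threshold}
T_y^u(t)=\begin{cases}
b&\text{if the gap is red and }p\ge u,\text{ or blue and }p\ge1-u,\\
a&\text{otherwise.}
\end{cases}
\end{equation}
These maps are non-decreasing and right-continuous, and $\int_0^1T^u_y(t)\,du=t$. With $u$ uniform, they form a rounding as soon as each $T^u$ sends the finite vectors of $\cC$ into $\cL$. We will repeatedly use one consequence of \eqref{eq:threshold}:
\begin{equation}\label{eq:oneup}
\begin{gathered}
\text{if two coordinates lie in gaps of different colors and }p_i+p_j\ge1,\\
\text{then }T^u\text{ rounds at least one of them up.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:dc}
The threshold maps of a bipartite loss form a rounding. Thus (d) implies (c).
\end{lemma}

\begin{proof}
Let $v\in\cC$ lie in the cell $B$. By \eqref{eq:oneup}, $T^u(v)$ satisfies $p_i+p_j\ge1$ for all $\{i,j\}\in E_B$. For $0\le s<1$, the point $(1-s)v+sT^u(v)$ lies in $B$ and satisfies the same inequalities, so it is in $\cC$. Letting $s\to1$ gives $T^u(v)\in\cC$. Since $T^u(v)\in G_1\times\dots\times G_K$, it belongs to $\cL$.
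\end{proof}

\section{Necessity of the Bipartite Condition}\label{sec:necessity}

\subsection{From Duality to a Rounding}

A \emph{system} consists of a finite set $V=V_1\sqcup\dots\sqcup V_K$, a set of edges $\cE\subset V_1\times\dots\times V_K$, and weights $w\colon V\to[0,\infty)$. For $E\in\{\cL,\cC\}$, call $g\colon V\to[0,\infty]$ \emph{$E$-feasible} if $(g(x_1),\dots,g(x_K))\in E$ for every edge $(x_1,\dots,x_K)$. Let $\val_E$ be the infimum of $\sum_xw(x)g(x)$ over $E$-feasible $g$. Clearly $\val_\cC\le\val_\cL$.

Not every system records the intersections of a family of balls, but systems without short cycles do. A \emph{short cycle} is either a pair of distinct edges with two common vertices, or a triple of distinct edges $e,e',e''$ for which $e\cap e'$, $e'\cap e''$ and $e''\cap e$ contain three distinct vertices, one from each.

\begin{lemma}\label{lem:sparse}
If (b) holds, then $\val_\cL=\val_\cC$ for every system without short cycles.
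\end{lemma}

\begin{proof}
Vertices in no edge contribute nothing, so discard them and assume $\cE\ne\emptyset$. Call distinct vertices adjacent if they share an edge. Any set of pairwise adjacent vertices lies in a single edge. Indeed, if $x,x'\in e$ are distinct and $x''\notin e$ is adjacent to both, the edges involved form a short cycle.

Put distinct vertices at distance $\rho=2$ if they are adjacent and $\rho=3$ otherwise. This is a metric, and $x\mapsto\rho(x,\cdot)$ embeds it isometrically in $(\Rset^V,\|\cdot\|_\infty)$. Let $N(x)$ be the closed unit ball around the image of $x$, and let $\PP_y=\sum_{x\in V_y}w(x)\delta_x$. Two of these balls meet exactly when their centers are adjacent. Pairwise intersecting boxes have a common point, so the balls of each edge do.

Given $f$, the function $g(x)=\sup_{N(x)}\ell_y\circ f$ for $x\in V_y$ is therefore $\cL$-feasible. Hence $\val_\cL\le\inf_f\prm(f)=D_\ell$. Conversely, let $g$ be $\cC$-feasible. For each $z$, the set $\{x:z\in N(x)\}$ lies in an edge $(x_1,\dots,x_K)$, which we choose depending only on that set. Then $h(z)=(g(x_1),\dots,g(x_K))$ is a Borel map into $\cC$, and $h_y=g(x)$ on $N(x)$ for $x\in V_y$. By \eqref{eq:weak}, $D_\ell\le\Theta(h)=\sum_xw(x)g(x)$. So $D_\ell\le\val_\cC$.
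\end{proof}

A random construction, given in Appendix~\ref{app:lift}, removes the restriction on cycles.

\begin{lemma}\label{lem:lift}
If $\val_\cL=\val_\cC$ for all systems without short cycles, then the same holds for all systems.
\end{lemma}

\begin{lemma}\label{lem:bc}
In Theorem~\ref{th:main}, (b) implies (c).
\end{lemma}

\begin{proof}
Let $Q_n$ be finite sets increasing to the set $Q$ of positive rationals. Consider the system with $V_y=\{y\}\times Q_n$ that has an edge $((1,q_1),\dots,(K,q_K))$ for each $q\in Q_n^K\cap\cC$. The function $\iota(y,q)=q$ is $\cC$-feasible. The set $L_n\subset[0,\infty]^V$ of $\cL$-feasible functions is compact and upward closed, and it contains a finite vector. By Lemmas~\ref{lem:sparse} and~\ref{lem:lift},
\[
\min_{g\in L_n}\ip{w}{g}\le\ip{w}{\iota}\quad\text{for all }w\in[0,\infty)^V .
\]
Lemma~\ref{lem:mixtures} now gives a random element $\xi^n$ of $L_n$ with $\EE\xi^n(y,q)\le q$.

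Extend $\xi^n$ by zero to a random element of the compact metrizable space $[0,\infty]^{[K]\times Q}$, and let $\xi$ be a subsequential limit in law. By the Portmanteau theorem, $\EE\xi(y,q)\le q$, and almost surely $(\xi(y,q_y))_y\in\cL$ for all $q\in Q^K\cap\cC$. Restrict to the event of probability one on which this holds and $\xi$ is finite. Define
\[
T_y(t)=\inf_{q\in Q,\ q>t}\xi(y,q).
\]
This function is non-decreasing and right-continuous, and $\EE T_y(t)\le t$. For finite $v\in\cC$, the vector $T(v)$ is a limit of vectors $(\xi(y,q_y))_y$ with all $q_y>v_y$. Such $q$ lie in $\cC$, so $T(v)\in\cL$.
\end{proof}

\subsection{From a Rounding to a Grid}

Iterating a rounding drives every value to a fixed point.

\begin{lemma}\label{lem:iterate}
Suppose that $\ell$ has a rounding. Then there are a grid and random non-decreasing functions $Z_y\colon[0,\infty)\to[0,\infty]$ such that $Z(v)\in\cL$ for all finite $v\in\cC$ and, for each $y$ and $t$:
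\begin{enumerate}[1)]
\item $\EE Z_y(t)\le t$;
\item if $t\in G_y$, then $Z_y(t)\le t$ a.s.;
\item if $t$ lies in a gap $(a,b)$ of class $y$, then $Z_y(t)\in\{a,b\}$ a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be a rounding. Put $r_y(t)=\EE\min(|T_y(t)-t|,1)$ and $F_y=\{t:r_y(t)=0\}$, and note that $0\in F_y$. We claim that
\begin{equation}\label{eq:fixed}
t_n\to t<\infty\ \text{ and }\ r_y(t_n)\to0\quad\Longrightarrow\quad t\in F_y .
\end{equation}
Along a subsequence, $T_y(t_n)\to t$ a.s. Upper semi-continuity gives $T_y(t)\ge t$ a.s., and $\EE T_y(t)\le t$ forces equality. This proves \eqref{eq:fixed}. In particular, $F_y$ is closed.

Let $T^1,T^2,\dots$ be independent copies of $T$. Set $Z^n=T^n\circ\dots\circ T^1$ and $Z=\limsup_nZ^n$. Since $\cL\subset\cC$, each $Z^n$ sends finite vectors of $\cC$ into $\cL$. The same holds for $Z$, because $\cL$ is compact and upward closed.

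For fixed $y$ and $t$, the sequence $Z_y^n(t)$ is a non-negative supermartingale. It converges a.s.\ to a finite limit, and Fatou's lemma gives 1). By independence and bounded convergence,
\[
\EE\,r_y(Z^n_y(t))=\EE\min(|Z_y^{n+1}(t)-Z_y^n(t)|,1)\to0 .
\]
So $r_y(Z_y^n(t))\to0$ a.s.\ along a subsequence, and \eqref{eq:fixed} shows that $Z_y(t)\in F_y$ a.s.

Let $G_y=F_y$ if $F_y$ is unbounded, and $G_y=F_y\cup[\max F_y,\infty)$ otherwise. Each point of $F_y$ is a.s.\ fixed by $Z_y$, and 2) follows. The endpoints of a gap $(a,b)$ belong to $F_y$, so for $t$ in the gap, monotonicity gives $Z_y(t)\in[a,b]\cap F_y=\{a,b\}$ a.s.
\end{proof}

The next lemma completes the proof of Theorem~\ref{th:main}.

\begin{lemma}\label{lem:cd}
In Theorem~\ref{th:main}, (c) implies (d).
\end{lemma}

\begin{proof}
Take the grid and the functions $Z_y$ from Lemma~\ref{lem:iterate}. If $v\in\cC\cap(G_1\times\dots\times G_K)$, then $v\ge Z(v)\in\cL$ a.s. This is condition 1) of Definition~\ref{def:bipartite}.

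For a gap $U=(a,b)$ of class $y$ and $s\in(0,1)$, let $\chi_U(s)$ be the indicator of the event $Z_y(a+s(b-a))\ge b$. It is non-decreasing in $s$, and $\EE\chi_U(s)\le s$. Fix a cell $B$ that meets $\cC$ and has $I=I_B\neq\emptyset$, and abbreviate $\chi_i=\chi_{B_i}$. Use the coordinates $p_i$ to identify the closure of $B$ with $[0,1]^I$, and let $P$ be the part of this cube that lies in $\cC$. Then $P$ is compact, convex, and upward closed within the cube. It meets the open cube, so it has non-empty interior.

\emph{Step 1: $P$ is a polytope with vertices in $\{0,1\}^I$.}
For $p\in P\cap(0,1)^I$, Lemma~\ref{lem:iterate} implies
\begin{equation}\label{eq:chi}
\chi(p):=(\chi_i(p_i))_{i\in I}\in P\quad\text{a.s.},\qquad\EE\chi(p)\le p .
\end{equation}
Let $P_0$ be the convex hull of $P\cap\{0,1\}^I$. Replacing one coordinate by $1$ is an affine map that preserves $P_0$, so $P_0$ is upward closed within the cube. By \eqref{eq:chi}, $P_0$ contains $P\cap(0,1)^I$. Taking closures gives $P=P_0$.

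\emph{Step 2: the facets of $P$.}
Within the open cube, $P$ is defined by the inequalities of those facets that do not lie in the boundary of the cube. Let $\ip{w}{p}\ge\theta$ define such a facet, and let $\Phi\subset(0,1)^I$ be its relative interior. Since $P$ is upward closed, $w\ge0$. For $p\in\Phi$, \eqref{eq:chi} gives $\ip{w}{\chi(p)}\ge\theta$ a.s.\ and $\EE\ip{w}{\chi(p)}\le\theta$. Therefore
\begin{equation}\label{eq:identity}
\sum_iw_i\chi_i(p_i)=\theta\quad\text{a.s.},\qquad \EE\chi_i(p_i)=p_i\ \text{ whenever }w_i>0 .
\end{equation}
An indicator with mean in $(0,1)$ is not constant, so $w$ has at least two positive entries.

Let $w_i,w_j>0$ with $i\ne j$, and let $e_i$ denote the $i$th basis vector. For small $s>0$, the point $p+s(e_i/w_i-e_j/w_j)$ lies in $\Phi$. Subtracting two copies of \eqref{eq:identity} gives
\begin{equation}\label{eq:increments}
w_i\big[\chi_i(p_i+s/w_i)-\chi_i(p_i)\big]=w_j\big[\chi_j(p_j)-\chi_j(p_j-s/w_j)\big]\quad\text{a.s.}
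\end{equation}
Both brackets take values in $\{0,1\}$ and have positive mean, so $w_i=w_j$. Rescale so that all positive entries of $w$ equal $1$.

Suppose there were a third index $k$ with $w_k=1$. For small $s$, we can apply \eqref{eq:increments} both at $p$ and at $p-se_j+se_k\in\Phi$. The left-hand side is the same in both cases, so
\[
\chi_j(p_j)-\chi_j(p_j-s)=\chi_j(p_j-s)-\chi_j(p_j-2s)\quad\text{a.s.}
\]
Then $\chi_j(p_j)-\chi_j(p_j-2s)=2$ with positive probability, which is impossible. The inequality is therefore $p_i+p_j\ge\theta$. Here $0<\theta<2$, and $\theta$ is an integer by Step 1. So $\theta=1$. Let $E_B$ be the set of pairs $\{i,j\}$ that arise in this way.

\emph{Step 3: the coloring.}
The facet above contains a point with $0<p_i<1$, so it has vertices with $p_i=0$ and with $p_i=1$. Hence $\Phi$ contains a point with $p_i=p_j=1/2$, and \eqref{eq:identity} gives
\begin{equation}\label{eq:opposite}
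\chi_{B_i}(1/2)+\chi_{B_j}(1/2)=1\quad\text{a.s.}
\end{equation}
There are only countably many pairs of gaps. Thus one sample point satisfies \eqref{eq:opposite} for all cells $B$ and all $\{i,j\}\in E_B$. Color a gap $U$ red if $\chi_U(1/2)=1$ at this sample point, and blue otherwise. Condition 2) of Definition~\ref{def:bipartite} follows.
\end{proof}

If $\cA$ is finite and $\ell$ is real-valued, only finitely many colored grids need to be tried. Indeed, a rounding remains a rounding if $T_y(t)$ is replaced by the largest element of $\{0\}\cup\ell_y(\cA)$ not exceeding it. The set $F_y$ in the proof of Lemma~\ref{lem:iterate} is then a subset of $\{0\}\cup\ell_y(\cA)$.

\section{Conclusion}

We characterized the losses for which the adversarial minimax theorem holds for all data distributions, and showed that these losses always admit Borel minimizers. Convexity is unnecessary for two classes because the class labels themselves supply the required coloring. Two questions remain. Our duality gaps for general losses use the $\ell_\infty$ norm in high dimension, and we do not know which losses satisfy the minimax theorem in a fixed dimension or for the Euclidean norm. We also do not know which losses admit minimizers on every instance when duality is not required.

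\appendix

\section{Convex Combinations: Proof of Lemma~\ref{lem:mixtures}}\label{app:mixtures}

Let $M$ be the set of $v$ that satisfy 2). The map $(\lambda,t)\mapsto\lambda t$ is lower semi-continuous on $[0,1]\times[0,\infty]$. Hence $M$ is a projection of a closed subset of a compact space, and is compact. Clearly 2) implies 1).

Now let $v\notin M$, and let $F\neq\emptyset$ be the set of its finite coordinates. Let $L_F$ and $M_F$ be the sets of vectors in $[0,\infty)^F$ whose extension by $\infty$ lies in $L$ and in $M$, respectively. Both are non-empty, closed and upward closed. By Carath\'eodory's theorem, $M_F$ is the convex hull of $L_F$. Strict separation gives $\eta\in[0,\infty)^F$ with
\[
\ip{\eta}{v|_F}<\inf_{w\in L_F}\ip{\eta}{w}.
\]
This remains true after adding a small positive number to every entry of $\eta$. Do so, and extend $\eta$ by zero. Every $w\in L$ has either $w|_F\in L_F$ or $\ip{\eta}{w}=\infty$, so 1) fails for $v$. Finally, the set defined by 1) is convex and upward closed.\qed

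\section{Existence of Dual Maximizers}\label{app:attainment}

We prove the last statement of Theorem~\ref{th:slackness}. First,
\begin{equation}\label{eq:usc}
\dl(\gamma)=\inf\Big\{\sum_y\int h_y\,d\PP_y^\gamma:\ h\colon X\to\cC\text{ bounded and continuous}\Big\}.
\end{equation}
The inequality $\le$ is part of \eqref{eq:weak}. For the converse, let $v^1,v^2,\dots$ be a dense sequence of finite vectors in $\cL$. Then $\min_{n\le N}\ip{\eta}{v^n}\downarrow C_\ell^*(\eta)$ as $N\to\infty$. Given $\delta>0$, dominated convergence yields $N$ and a Borel $h\colon X\to\{v^1,\dots,v^N\}$ with $\sum_y\int h_y\,d\PP_y^\gamma\le\dl(\gamma)+\delta$. Approximate $h$ in $L^1(\PP^\gamma)$ by continuous functions, and compose these with the nearest-point projection onto the convex hull of $v^1,\dots,v^N$. The projection is $1$-Lipschitz and fixes the values of $h$, so \eqref{eq:usc} follows.

By \eqref{eq:usc}, $\dl$ is weakly upper semi-continuous. The functional $\cost$ is weakly lower semi-continuous because $c$ is lower semi-continuous. Since $\dl$ is bounded, a maximizing sequence of attacks has cost at most some constant $M$. Along this sequence, $\gamma_y$ gives mass at most $\PP_y(X\setminus E)+M/r$ to the complement of the compact set $\{(x,z):x\in E,\ c(x,z)\le r\}$. The sequence is therefore tight. By Prokhorov's theorem it has a weak limit point, which is an attack attaining $D_\ell$.\qed

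\section{Removing Short Cycles: Proof of Lemma~\ref{lem:lift}}\label{app:lift}

Fix a system $(V,\cE,w)$ and $\delta\in(0,1)$. For large $N$, we build a system on $V\times[N]$ with weights $w(x)/N$. A \emph{candidate} is a tuple $((x_1,n_1),\dots,(x_K,n_K))$ with $(x_1,\dots,x_K)\in\cE$. A \emph{box} is the set of candidates over one edge with $n_y\in A_y$ for all $y$, where each $A_y\subset[N]$ has at least $\delta N$ elements.

Keep each candidate independently with probability $N^{1-K}\log N$. A short cycle with $k\in\{2,3\}$ edges spans at most $k(K-1)$ vertices, so the expected number of kept short cycles is $O(\log^3N)$. The number of kept candidates in a box is binomial with mean at least $\delta^KN\log N$. By Chernoff's bound, it is less than half its mean with probability at most $\exp(-\delta^KN\log N/8)$. There are at most $|\cE|2^{KN}$ boxes. Hence, for large $N$, some outcome has fewer than $N$ short cycles and more than $N$ kept candidates in every box. Delete one edge from each short cycle. The resulting system has no short cycles and has an edge in every box. Denote its values by $\val'$.

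If $g$ is $\cC$-feasible for the original system, then $(x,n)\mapsto g(x)$ is $\cC$-feasible for the new one. Thus $\val'_\cC\le\val_\cC$. Next, let $g'$ be $\cL$-feasible for the new system, and let $g(x)$ be the $\lceil\delta N\rceil$th smallest of the numbers $g'(x,n)$. For an edge $(x_1,\dots,x_K)$, the sets $A_y=\{n:g'(x_y,n)\le g(x_y)\}$ define a box. This box contains an edge, so $g$ is $\cL$-feasible. Also $g'(x,n)\ge g(x)$ for at least $(1-\delta)N$ values of $n$. Therefore
\[
(1-\delta)\val_\cL\le\val_\cL'=\val'_\cC\le\val_\cC .
\]
Let $\delta\to0$.\qed

\section{Examples: Proof of Proposition~\ref{prop:examples}}\label{app:examples}

By Theorem~\ref{th:main}, a rounding shows that a loss is bipartite, and a constrained instance with a duality gap shows that it is not. Let $M$ be the set of finite vectors that are minimal in $\cC$ for the coordinatewise order. By compactness, every finite vector of $\cC$ dominates a point of $M$. If $v\in M$ is a convex combination of points of $\cC$ with positive weights, then the convex hull of those points lies in $M$, since lowering any point of the hull would lower $v$.

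\subsection{Binary Losses}

Let $v\in M\setminus\cL$. By Lemma~\ref{lem:mixtures} and minimality, $v$ is a convex combination of points of $\cL$ with positive weights. Their convex hull lies in $M$, so it is a segment of negative slope. Since $\cL$ is closed, $v$ lies in an open segment contained in $M\setminus\cL$ whose endpoints are in $M\cap\cL$. Consider all such segments.

Each coordinate projection is injective on $M$, because two points of the plane that share a coordinate are comparable. Hence the projection of a segment to an axis is an open interval that misses the projection of $M\cap\cL$. It contains no endpoint of another such interval, so distinct segments give disjoint intervals. Let $G_y$ be the complement in $[0,\infty)$ of the intervals on the $y$th axis. This is a grid whose gaps are exactly these intervals. Color the gaps of class $1$ red and those of class $2$ blue.

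The maps $T^u$ fix every point of $M\cap\cL$. On a segment we have $p_1+p_2=1$, so by \eqref{eq:oneup}, $T^u(v)$ dominates one of its endpoints. Thus $T^u(M)\subset\cL$, and by monotonicity the threshold maps form a rounding.

\subsection{Distances in a Tree}

Let $\rho$ be the tree distance, and fix a root $o$. Let each $G_y$ be the set of non-negative integers, and color the gap $(k,k+1)$ of class $y$ by the parity of $k+\rho(y,o)$. By the triangle inequality, each finite $v\in\cC$ satisfies $v_i+v_j\ge\rho(i,j)$ for all $i\ne j$.

We claim that $T^u(v)$ does too. This is clear if $\lfloor v_i\rfloor+\lfloor v_j\rfloor\ge\rho(i,j)$. Otherwise $\lfloor v_i\rfloor+\lfloor v_j\rfloor=\rho(i,j)-1$, and the fractional parts have sum at least $1$. Both coordinates then lie in gaps. The colors differ, since $\rho(i,j)\equiv\rho(i,o)+\rho(j,o)\pmod2$, and the claim follows from \eqref{eq:oneup}. The balls with centers $y$ and integer radii $T_y^u(v_y)$ are thus pairwise intersecting subtrees. By the Helly property of subtrees they share a vertex $a$, and $\ell(a)\le T^u(v)$.

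For the labels $\{0,1,3\}$, take closed unit balls in $\Rset$ and $\PP_0=3\delta_0$, $\PP_1=2\delta_2$, $\PP_3=\delta_4$. With $a=f(1)$ and $b=f(3)$, checking the cases $a,b\in\{0,1,3\}$ gives
\[
\prm(f)\ge3a+2\max(|a-1|,|b-1|)+(3-b)\ge4 .
\]
The function $h$ equal to $\ell(0)$ on $(-\infty,1]$ and to $(\ell(1)+\ell(3))/2$ elsewhere has $\Theta(h)=3$. So $D_\ell\le3$.

\subsection{Classification with a Reject Option}

Let $\kappa\le1/2$. The following rounding is a variant of the half-integral rounding for vertex cover \citep{NT}. Take $G_y=\{0,\kappa\}\cup[1,\infty)$, and color $(0,\kappa)$ red and $(\kappa,1)$ blue. Every loss vector satisfies $(1-\kappa)v_i+\kappa v_j\ge\kappa$ for $i\ne j$, and hence so does every finite $v\in\cC$. If $T^u(v)$ has no zero coordinate, it dominates $\ell(\bot)$. Otherwise $v_i<\kappa u$ for some $i$. Then $v_j>\kappa+(1-\kappa)(1-u)$ for all $j\neq i$, and so $T^u(v)\ge\ell(i)$.

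For $\kappa>1/2$, we use the three-point example known for the zero-one loss \citep{GJK1,Dai}. Let $X=\{x_1,x_2,x_3,z_{12},z_{13},z_{23}\}$, with $\PP_i=\delta_{x_i}$ for $i\le3$ and $\PP_i=0$ otherwise. The only non-trivial moves allowed are from $x_i$ and $x_j$ to $z_{ij}$. If one of the three points has adversarial loss $0$, the other two have loss at least $1$. Hence $\prm(f)\ge\min(2,3\kappa)>3/2$ for all $f$. The function with $h(x_i)=\ell(i)$ and $h(z_{ij})=(\ell(i)+\ell(j))/2$ has $\Theta(h)=3/2$.

\subsection{Losses of the Form $\beta(a_y)$}

Only necessity needs proof. Suppose that $\ell$ is bipartite and $\cL\ne\cC$. Then there is $v\in M\setminus\cL$. Let $B$ be its cell and $I=I_B$, which is non-empty by condition 1) of Definition~\ref{def:bipartite}. Let $W$ be the finite set of values that $u\mapsto T^u(v)$ takes on intervals of positive length. Then $v$ is a convex combination of $W$ with positive weights, and Lemma~\ref{lem:dc} gives $W\subset M\cap\cL$. Each point of $W$ therefore has the form $\ell(a)$.

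For $k\in I$, the $k$th coordinate takes two values on $W$. So some $w=\ell(a)\in W$ has $a_k>0$. Given $j\ne k$, move half of the mass $a_k$ to coordinate $j$. This yields a finite $w'\in\cL$ with
\begin{equation}\label{eq:transfer}
w'_j<w_j,\qquad w'_y=w_y\quad\text{for }y\notin\{j,k\}.
\end{equation}

Suppose first that $I=[K]$. Then $B$ is open, and minimality of $v$ forces $p_i(v)+p_j(v)=1$ for some $\{i,j\}\in E_B$. On the finite part of $\cC$, the affine function $p_i+p_j$ has a local minimum at $v$. By convexity this minimum is global, so it is also attained at every point of $W$. Since $K\ge3$, we can apply \eqref{eq:transfer} with $k\notin\{i,j\}$. The function is then smaller at $w'$, a contradiction.

Otherwise, apply \eqref{eq:transfer} with $j\notin I$ and $k\in I$, and note that $w$ agrees with $v$ outside $I$. For small $s>0$, the point $v'=(1-s)v+sw'\in\cC$ has $v'_y\in B_y$ for all $y\ne j$, and $v'_j<v_j$. For $u$ close enough to $0$ or to $1$, the vectors $T^u(v')$ and $T^u(v)\in W$ agree outside coordinate $j$. Near at least one of these two endpoints, $T^u_j(v'_j)\le v_j'<v_j=T_j^u(v_j)$. Since $T^u(v')\in\cC$, this contradicts the minimality of $T^u(v)$.\qed

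\section{A Risk Without Minimizers: Proof of Theorem~\ref{th:nonexistence}}\label{app:nonexistence}

The example rests on the classical fact that the graph of an irrational rotation has no measurable two-coloring. Identify $\Rset^4$ with $\mathbb C^2$, index the classes by $\mathbb Z/3\mathbb Z$, and let $\omega=e^{2\pi i/3}$. For $s\in(0,1)$, write $1-s+s\omega=re^{i\varphi}$. Then $0<r<1$, and $\varphi$ ranges over $(0,2\pi/3)$ as $s$ varies. Fix $s$ so that $\varphi/\pi$ is irrational. On $\Omega=\mathbb Z/3\mathbb Z\times\Rset/2\pi\mathbb Z$, let $\nu$ be the uniform probability measure and define
\[
x(j,\theta)=e^{i\theta}\big(\sqrt{1-s},\ \sqrt s\,\omega^j\big).
\]
Let $\PP_j$ be the image under $x$ of the restriction of $\nu$ to the $j$th circle. We have
\[
\|x(j+1,\theta')-x(j,\theta)\|^2=2-2r\cos(\theta'-\theta+\varphi).
\]
Set $2\e=\sqrt{2-2r}$ and $\tau(j,\theta)=(j+1,\theta-\varphi)$. The map $\tau$ preserves $\nu$. Closed $\e$-balls around two points of different classes meet exactly when one point is the image of the other under $\tau$.

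For a Borel classifier $f$, let $W$ be the set of $(j,\theta)$ such that $f=j$ on the whole ball around $x(j,\theta)$. This set is universally measurable, $\prm(f)=1-\nu(W)$, and $W\cap\tau W=\emptyset$. Hence $\nu(W)\le1/2$. If equality held, then $\tau W$ would be the complement of $W$, and so $\tau^6W=W$, up to null sets. But $\tau^6$ acts on each circle as an irrational rotation, which is ergodic. Then $\nu(W)$ would be a multiple of $1/3$, a contradiction. So $\prm(f)>1/2$ for every $f$.

It remains to show that the infimum is $1/2$. Let $A\subset\Omega$ be a non-empty open arc. Every forward orbit of $\tau$ is dense, so each point has a finite first time $n\ge0$ at which its orbit visits $A$. Let $W$ be the Borel set on which this time is odd. Then $W\cap\tau W=\emptyset$ and $\Omega=A\cup W\cup\tau^{-1}W$, so $\nu(W)\ge(1-\nu(A))/2$. Choose a compact $W'\subset W$ with $\nu(W')\ge1/2-\nu(A)$. For each $j$, take the union of the closed $\e$-balls around the points $x(j,\theta)$ with $(j,\theta)\in W'$. These three sets are compact and disjoint. A classifier that predicts $j$ on the $j$th set, and is constant elsewhere, has risk at most $1/2+\nu(A)$. The arc can be taken arbitrarily short.\qed

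\end{document}
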